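# Over-Parameterized Gradient Descent Learns a Single Neuron Without Small Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent on the Gaussian population loss of $n$ ReLU neurons fitted to one teacher neuron. Xu and Du (2023) proved an $O(T^{-3})$ rate when the initial neurons have norm $O(n^{-4226})$ and the step size is $\eta=O(n^{-8621})$. We prove an $O(T^{-3})$ rate for every $\eta\le c/n$ and every starting point outside one explicit ray. The exceptional set is exact, and the order of the step size is optimal. For initial norms and step sizes within logarithmic factors of $1/n$, we also improve their bound $n^4(\eta T)^{-3}$ to $n^{-2}(\eta T)^{-3}$, and we show that this power of $n$ is optimal. Our lower bounds hold for gradient descent itself, rather than gradient flow. The main tool is a global Lyapunov function, built from a quantity that the teacher's part of the gradient conserves.

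## 1 Introduction

Analyses of feature learning by gradient descent (GD) often start the network very close to the origin. There the neurons barely interact, so each can align with the target before it grows. This leaves open whether GD succeeds when the neurons interact from the first step. For a single teacher neuron we answer the question:

> *At every width, gradient descent finds a global minimum from every initialization outside a single ray.*

Let $d\ge2$ and $x\sim\mathcal N(0,I_d)$. The student, the teacher and the loss are
$$f(x)=\sum_{i=1}^n[w_i^\top x]_+,\qquad f^*(x)=[v^\top x]_+,\qquad L(w)=\tfrac12\mathbb E(f-f^*)^2 .$$
We run GD on $w=(w_1,\dots,w_n)$ with step size $\eta>0$. We normalize $\|v\|=1$. The general case follows by multiplying weights by $\|v\|$ and losses by $\|v\|^2$.

**Theorem 1 (Global Convergence, Informal).** *Let $\eta\le c/n$. Unless $w_1(0)=\dots=w_n(0)=-av$ with $a>0$, GD converges to a global minimum and $L(w(T))=O(T^{-3})$.*

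**Theorem 2 (Sharp Width Dependence, Informal).** *If the initial norms and $\eta$ are at most $1/(n\,\mathrm{polylog}\,n)$, and the initial angles to $v$ are at most $2\pi/3$, then $L(w(T))\le Cn^{-2}(\eta T)^{-3}$ for all $T\ge1$. For $n\ge2$ and $d\ge3$, some such initializations attain this order, and almost all satisfy $L(w(T))\ge cn^{-3}(\eta T)^{-3}$ for large $T$.*

To our knowledge, the best earlier guarantee at general width is that of Xu and Du (2023). For $w_i(0)\sim\mathcal N(0,\sigma^2I)$ and failure probability $\delta$, the results compare as follows, up to constants.

| | $\sigma\sqrt d$ | $\eta$ | $d$ | Loss |
|---|---|---|---|---|
| Xu and Du | $\le n^{-4226}$ | $\le\sigma^2d\,n^{-169}$ | $\ge\log(n/\delta)$ | $n^4(\eta T)^{-3}$ |
| Theorem 7 | any | $\le 1/n$ | $\ge2$ | $O(T^{-3})$ almost surely |
| Theorem 8 | $\le1/(n\log 2n)$ | $\le1/(n\log^22n)$ | $\ge\log(n/\delta)$ | $n^{-2}(\eta T)^{-3}$ |

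Two qualifications apply.

- For arbitrary initializations, the constant in the last-iterate bound depends on the trajectory. We also prove a bound with absolute constants on the whole tail $\sum_{t\ge T}L(w(t))$.
- The factor $n^{-2}$ is optimal in the worst case. For typical initializations our upper and lower bounds differ by a factor of $n$.

### 1.1 Related Works

For $n=1$, Yehudai and Shamir (2020) proved linear convergence. Xu and Du (2023) discovered the slowdown to $T^{-3}$ for $n\ge2$. Their lower bound concerns gradient flow and carries a factor $n^{-17}$ and a factor depending on the initial angles. Davis, Drusvyatskiy and Jiang (2024) obtained nearly linear local convergence for $n=2$ by using adaptive steps.

On the landscape side, Safran and Shamir (2018) found spurious minima for teachers with many neurons. Safran, Yehudai and Shamir (2021) showed that over-parameterization destroys local convexity. Zimmermann et al. (2026) proved that at a local minimum with nonnegative output weights, the active student neurons lie in the span of the teacher neurons. These results do not give convergence of GD.

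For teachers with several neurons, Zhou, Ge and Jin (2021) proved local convergence. Zhu, Liu and Cevher (2025) obtained an $O(T^{-3})$ rate for constant widths, under conditions on the initialization and with a small step. Li, Li, Wu and Wang (2026) treated two students and two teachers under gradient flow from small initialization.

We borrow the residual decomposition, and the pairing of the gradient with the direction to a minimizer, from Zhou et al. (2021) as adapted by Xu and Du. From Xu and Du we also take the cubic bound on each neuron's angle and the idea that differences between neurons are the slow variables.

**Paper Organization.** Section 2 explains the ideas and Section 3 fixes notation. Sections 4 and 5 state the upper and lower bounds. The appendices contain all proofs.

## 2 Technical Overview

**A Conserved Quantity.** Let $\theta_i$ be the angle between $w_i$ and $v$. The teacher's part of the gradient is tangent to the level sets of $\|w_i\|\sin\theta_i/(\pi-\theta_i)$. Let $V$ be half the sum of the squares of these quantities. To first order, only interactions between students change $V$. We show that their total effect never increases it, whatever the norms and angles are.

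**Non-smoothness.** The Hessian of $L$ blows up near a vanishing neuron, and we have no lower bound on the norms. The gradient of $V$, however, is globally Lipschitz. Adding two terms that control the component along $v$ gives a function that never increases under GD with $\eta\le c/n$.

**Fast and Slow Variables.** Near the limit, we replace the neurons that survive by their average. The merged network follows GD up to a quadratic error, so the Lyapunov function applies to it as well. This controls the last iterate without requiring $L$ to be monotone. The separation is similar in spirit to the ravine of Davis et al. (2024).

**Balance.** In one step, all neurons are moved by the same map of $\mathbb R^d$, and this map is almost nonexpansive. After a small initialization the norms therefore settle at order $1/n$, which yields the factor $n^{-2}$.

## 3 Preliminaries

**Notations.** The letters $c,C$ and the symbols $\lesssim,\asymp,O(\cdot)$ refer to positive absolute constants unless stated otherwise. A superscript $+$ denotes the value after one GD step. We write $\bar a=a/\|a\|$ and set $\bar 0=v$. The angle between $\bar a$ and $\bar b$ is $\theta(a,b)$, and $\psi(a,b)=\pi-\theta(a,b)$. We abbreviate $\theta_i=\theta(w_i,v)$ and $\theta_{ij}=\theta(w_i,w_j)$, and likewise $\psi_i,\psi_{ij}$. Put $\psi_*=\max_i\psi_i$ and
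$$\rho_i=\|w_i\|,\quad h_i=v^\top w_i,\quad z_i=w_i-h_iv,\quad x_1=v^\top x,\quad \mathbb 1_i=\mathbb 1\{\bar w_i^\top x>0\}.$$

**Special Notations for Important Terms.** Let $R=f-f^*$ and
$$r=\sum_iw_i-v,\quad H=1-\sum_ih_i,\quad Z=\sum_iz_i,\quad B=\sum_i\rho_i,\quad M=\sum_i\rho_i(1-\cos\theta_i).$$
The error transverse to the teacher is measured by $Q$, and the error along it by $J$:
$$U=\mathbb E[f^2;\,x_1<0],\qquad Q=U+\|Z\|^2,\qquad \kappa=\mathbb E[ff^*],\qquad J=1-2\kappa,\qquad J_\pm=[\pm J]_+ .$$

**Closed Form Expressions.** With $\psi=\psi(a,b)$, the standard formulas (Safran and Shamir, 2018) are
$$K(a,b):=\mathbb E\,[a^\top x]_+[b^\top x]_+=\frac{\|a\|\|b\|}{2\pi}(\sin\psi-\psi\cos\psi)\asymp\|a\|\|b\|\psi^3,$$
$$G(a,b):=\mathbb E\big[[b^\top x]_+\mathbb 1\{\bar a^\top x>0\}x\big]=\frac{\psi\, b+\|b\|\sin\psi\;\bar a}{2\pi}.$$
GD is the update $w_i^+=w_i-\eta\nabla_i$, where
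$$\nabla_i=\mathbb E[R\,\mathbb 1_ix]=\sum_jG(w_i,w_j)-g_i,\qquad g_i=G(w_i,v).\tag{1}$$
The vector $\nabla=(\nabla_i)_i$ is the gradient of $L$ when no neuron vanishes. Otherwise the convention $\bar0=v$ selects a limit of gradients.

Finally, put $\Gamma=\sum_i\|g_i\|^2\le n/4$ and $\omega_i=v^\top g_i=\omega(\psi_i)$. Here $\omega(\psi)=(\psi-\sin\psi\cos\psi)/2\pi\asymp\psi^3$ is increasing, with $\omega(\pi/2)=1/4$ and $\omega(\pi)=1/2$.

## 4 Proof Overview: Global Convergence

### 4.1 The Lyapunov Function

Let $S(\psi)=\sin\psi/\psi$, with $S(0)=1$. Define
$$\varphi(a)=\tfrac12\|a\|^2S(\psi(a,v))^2,\qquad V=\sum_i\varphi(w_i)\asymp\sum_i\rho_i^2\theta_i^2 .$$

**Theorem 3 (Alignment).** *For every $w$, we have $\langle\nabla\varphi(w_i),g_i\rangle=0$ for all $i$, and $\sum_i\langle\nabla\varphi(w_i),\nabla_i\rangle\gtrsim Q$.*

To control $J$, let $A$ be half the squared distance from $(h_1,\dots,h_n)$ to the convex set $\{h:\sum_i[h_i]_+\le1\}$. For a small absolute constant $\lambda>0$, set
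$$P=V+\lambda\,(A+J_+^2/n).$$

**Theorem 4 (Descent).** *If $\eta\le c/n$, then for every $w$,*
$$P^+\le P-c\eta\,\big(Q+J_-^2+\Gamma J_+^2/n\big).$$

### 4.2 Phase 1

The decrease in Theorem 4 degenerates only when all neurons are small and point nearly opposite to $v$. A maximum principle for $\psi_*$ bounds the time spent there. Put
$$\ell=\log\frac{10n(1+\|w(0)\|)}{\psi_*(0)} .$$

**Theorem 5 (Phase 1).** *Let $\eta\le c/n$ and $\psi_*(0)>0$. Then $w(t)$ converges to a global minimum. For $T\ge C\sqrt n\,\ell^2/\eta$,*
$$P(T)\lesssim(\eta T)^{-2},\qquad \eta\sum_{t\ge T}L(w(t))\lesssim nP(T).$$

### 4.3 Phase 2

The next result allows some neurons to tend to zero, in which case $L$ is not smooth near the limit.

**Theorem 6 (Phase 2).** *Under the hypotheses of Theorem 5, either $L(w(T))$ decays exponentially or $L(w(T))=\Theta(T^{-3})$. The constants may depend on the trajectory.*

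### 4.4 Main Theorems

**Theorem 7 (Global Convergence).** *Let $n\ge1$, $d\ge2$ and $\eta\le c/n$. GD converges to a global minimum if and only if*
$$w(0)\notin\{(-av,\dots,-av):a>0\}.$$
*In that case $\sup_TT^3L(w(T))<\infty$. If moreover $\psi_*(0)>0$, then for all $T\ge C\sqrt n\,\ell^2/\eta$,*
$$\min_{T\le t<2T}L(w(t))\le\frac1T\sum_{t=T}^\infty L(w(t))\le\frac{Cn}{(\eta T)^3}.$$

*Proof.* If $\psi_*(0)>0$, apply Theorems 5 and 6. Otherwise every neuron is a negative multiple of $v$. While this lasts, (1) gives $\nabla_i=\frac12\sum_jw_j$, so the mean of the neurons tends to zero geometrically and their differences stay fixed. Equal neurons therefore converge to $0$, where $L=1/4$. If they are not all equal, some $h_i$ becomes nonnegative after finitely many steps. At that step $\psi_*=\pi$, and the first case applies. ∎

The order $1/n$ cannot be improved. The line $w_1=\dots=w_n\in\mathbb Rv$ is invariant, and on it $r^+=(1-n\eta/2)r$ near the minimum. For $\eta>4/n$, only the countably many points of the line that land exactly on the minimum converge to it.

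**Theorem 8 (Sharp Width Dependence).** *Suppose that for all $i$,*
$$\|w_i(0)\|\le\frac{c}{n\log2n},\qquad\theta_i(0)\le\frac{2\pi}3,\qquad\eta\le\frac c{n\log^22n}.$$
*Then $w_i(t)\to a_iv$ with $\frac1{2n}\le a_i\le\frac3{2n}$, and $L(w(T))\le Cn^{-2}(\eta T)^{-3}$ for every $T\ge1$.*

For Gaussian initialization with $d\ge C\log(2n/\delta)$, we have $\|w_i(0)\|\le2\sigma\sqrt d$ and $\theta_i(0)\le2\pi/3$ for all $i$ with probability at least $1-\delta$ (Xu and Du, 2023, Section 4.1). This gives the last row of the table.

## 5 Proof Overview: Convergence Rate Lower Bound

Exponential convergence forces the $z_i$ to become collinear in finite time, which almost never happens. Theorem 6 then gives the order $T^{-3}$, and an upper bound on the gradient gives the constant.

**Theorem 9 (Convergence Rate Lower Bound).** *Let $n\ge2$ and $d\ge3$, and fix $\eta$ as in Theorem 8. For Lebesgue almost every $w(0)$ satisfying the hypotheses of that theorem,*
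$$\liminf_{T\to\infty}\,(\eta T)^3L(w(T))\ge c\,n^{-3}.$$
*For almost every such $w(0)$ in the subspace $\{w_2=\dots=w_n\}$, the bound improves to $c\,n^{-2}$.*

## A Basic Estimates

Let $\mathcal W(a,b)$ be the set where $\bar a^\top x$ and $\bar b^\top x$ have opposite signs, and let $\theta=\theta(a,b)$. Polar coordinates give, for any unit vector $u$,
$$\mathbb E[(u^\top x)^2;\mathcal W(a,b)]\le\theta,\qquad\mathbb E[(\bar a^\top x)^2;\mathcal W(a,b)]=\frac{\theta-\sin\theta\cos\theta}\pi\asymp\theta^3.\tag{2}$$
We also use
$$\mathbb E\big[[a^\top x]_+;\,u^\top x<0\big]=\frac{\|a\|-u^\top a}{2\sqrt{2\pi}}.\tag{3}$$

The residual decomposition reads
$$R=r^\top x\,\mathbb 1\{x_1>0\}+R_2,\qquad R_2=\sum_i|w_i^\top x|\,\mathbb 1_{\mathcal W(w_i,v)}.\tag{4}$$
The function $R_2$ is even and equals $f$ on $\{x_1<0\}$, so $\mathbb ER_2^2=2U$. Since $r=Z-Hv$, it follows that $\|R+Hf^*\|_{L^2}\lesssim\sqrt Q$. Also $J=-2\mathbb E[Rf^*]$, $U\le2L$, and the odd part of $R$ is $r^\top x/2$. Together with (3), these facts give
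$$\|r\|^2\le8L,\quad J=H+O(\sqrt Q),\quad L\asymp Q+J^2,\quad\nabla_i=-Jg_i+O(\sqrt Q),\quad M\lesssim\sqrt U.\tag{5}$$
In particular, the global minima are the points $(a_iv)_i$ with $a_i\ge0$ and $\sum_ia_i=1$.

**Lemma 10.** *For $s>0$ and nonempty $I\subseteq\{1,\dots,n\}$:*

1. $\sum_i\rho_i^2\theta_i^3\lesssim U$;
2. $\sum_{\theta_i\le s}\rho_i\theta_i^2\lesssim\sqrt{sU}$;
3. $\sum_{i\in I}\rho_i^2\theta_i^2\lesssim(U\max_{i\in I}\rho_i)^{2/3}$;
4. $\sum_i\rho_i\theta_i\lesssim(BU)^{1/3}$.

*Proof.* Item 1 follows from (2), because the summands of $R_2$ are nonnegative.

For $s>\pi/2$, item 2 follows from $M\lesssim\sqrt U$. Let $0<\theta_i\le s\le\pi/2$. The event $\{-\theta_i<x_1<0,\ \bar z_i^\top x\ge\pi\}$ has probability $\gtrsim\theta_i$, and on it $w_i^\top x\ge\rho_i\theta_i$. So the sum in item 2 is $\lesssim\mathbb E[f;-s<x_1<0]\le\sqrt{sU}$.

Splitting at angle $s$ bounds the sum in item 3 by $C(\max_I\rho_i\sqrt{sU}+U/s)$. Applying item 2 to dyadic ranges above $s$ bounds the sum in item 4 by $sB+C\sqrt{U/s}$. Optimize $s$ in both. ∎

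## B The Lyapunov Function

### B.1 Auxiliary Lemmas

For a unit vector $a$, define $N_a(u)=\|u\|S(\psi(u,a))$. Thus $\varphi=\frac12N_v^2$.

**Lemma 11.** *The function $u\mapsto N_a(u)-\frac2{\pi^2}\|u\|-\frac14\operatorname{dist}(u,\mathbb R_+a)$ is convex.*

*Proof.* First work in a plane containing $a$, with polar angle $\psi\in[-\pi,\pi]$ measured from $-a$. The function has the form $\|u\|p(\psi)$, and it is convex if $p+p''\ge0$ as a distribution on the circle. Now
$$S+S''=\int_0^1(1-t^2)\cos(t\psi)\,dt$$
decreases on $[0,\pi]$. It equals $16/\pi^3$ at $\pi/2$ and $2/\pi^2$ at $\pi$.

The profile of the distance is $1$ for $|\psi|\le\pi/2$ and $|\sin\psi|$ elsewhere. In the first range, $p+p''\ge16/\pi^3-2/\pi^2-1/4>0$. In the second, $p+p''=S+S''-2/\pi^2\ge0$. The only jump of $p'$ is at $\psi=\pm\pi$, and it equals $2(1/\pi-1/4)>0$.

The planar function is therefore convex. It is even in the coordinate perpendicular to $a$, hence nondecreasing in the absolute value of that coordinate. Composing with $u\mapsto(a^\top u,\|u-(a^\top u)a\|)$ gives convexity on $\mathbb R^d$. ∎

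Define continuous functions on $[0,\pi]$ by
$$m(\alpha)=\frac{1-S(\alpha)^2}{\alpha^2},\quad\mu=\frac{\pi^2m-1}{2\pi},\quad\nu=\mu+\frac1\pi,\quad X=\frac2\pi S\cos\frac\alpha2,\quad Y=\mu\sin\alpha .$$

**Lemma 12.** *We have $\mu\ge0$, and $Y<X$ on $[0,\pi)$.*

*Proof.* Put $y=\alpha/\pi$. Redheffer's inequality (1969) and Euler's product for the sine give, respectively,
$$\frac{1-y^2}{1+y^2}\le S(\alpha)\le1-y^2\qquad(0\le y\le1).$$
Hence $1\le\pi^2m\le4/(1+y^2)^2$, and $\mu\ge0$. The claim $Y<X$ is equivalent to $\alpha(\pi^2m-1)<4\cos(\alpha/2)$. We have
$$\alpha(\pi^2m-1)\le\frac{\pi y(1-y^2)(3+y^2)}{(1+y^2)^2}=2\pi(1-y)\Big[1-(1-y)^2\frac{2+y+y^2}{2(1+y^2)^2}\Big].$$
The last fraction is at least $1/(1+y^2)\ge1/2$. On the other hand,
$$4\cos\frac\alpha2=4\sin\frac{\pi(1-y)}2\ge2\pi(1-y)\Big[1-\frac{\pi^2}{24}(1-y)^2\Big],$$
and $\pi^2/24<1/2$. ∎

### B.2 Proof of Theorem 3

Zero neurons contribute nothing. By continuity, we may assume that no neuron is parallel to $v$.

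**Step 1: an identity.** Write a unit vector as $a=-\cos\alpha\,v+\sin\alpha\,\hat z$, where $\hat z\perp v$ is a unit vector and $\alpha=\psi(a,v)\in(0,\pi)$. The unit tangent at $a$ pointing toward $v$ is $e_a=\sin\alpha\,v+\cos\alpha\,\hat z$. With $S$ and $S'=(\cos\alpha-S)/\alpha$ evaluated at $\alpha$,
$$\nabla\varphi(a)=S(Sa+S'e_a),\qquad\nabla N_a(v)=Sv+S'\hat z.$$
In $\nabla\varphi(a)+S^2\nabla N_a(v)$, the coefficient of $v$ vanishes. The coefficient of $\hat z$ is $S(1-S^2)/\alpha=m(\alpha)\sin\alpha$. Writing $\perp$ for projection onto $v^\perp$, we get
$$\nabla\varphi(a)=m(\alpha)a_\perp-S^2\nabla N_a(v).$$
Also $\langle\nabla\varphi(a),a\rangle=S^2$. The formula for $G$ now gives
$$2\pi\langle\nabla\varphi(a),G(a,u)\rangle=\psi(a,u)\Big[m(\alpha)\langle a_\perp,u_\perp\rangle+S^2\big(N_a(u)-\langle\nabla N_a(v),u\rangle\big)\Big].\tag{6}$$
For $u=v$ this vanishes by homogeneity of $N_a$, which proves the first claim.

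**Step 2: symmetrization.** Let $I=\{i:\theta_i\le\pi/4\}$ and $B_0=\sum_{i\notin I}\rho_i$. Put $e_i=e_{\bar w_i}$ and $k_{ij}=\sin\theta_{ij}-\langle e_i,\bar w_j\rangle\ge0$. For $i\in I$, the gradient of $\operatorname{dist}(\cdot,\mathbb R_+w_i)$ at $v$ is $e_i$. Lemma 11 and convexity of the distance therefore give
$$N_{\bar w_i}(\bar w_j)-\langle\nabla N_{\bar w_i}(v),\bar w_j\rangle\ge\frac4{\pi^2}\cos^2\frac{\psi_j}2+\frac14k_{ij}\mathbb 1\{i,j\in I\}.$$
Let a subscript $i$ on $S,m,\mu,\nu,X,Y$ denote evaluation at $\psi_i$. Then
$$\frac{m_i+m_j}2=\nu_i\nu_j-\mu_i\mu_j,\qquad\frac2{\pi^2}\Big(S_i^2\cos^2\frac{\psi_j}2+S_j^2\cos^2\frac{\psi_i}2\Big)\ge X_iX_j,$$
and $\mu_i\mu_j\langle z_i,z_j\rangle\le\rho_i\rho_jY_iY_j$. Put $\mathcal D=\sum_i\langle\nabla\varphi(w_i),\nabla_i\rangle$. Summing (6) with weights $\rho_i\rho_j$ yields
$$2\pi\mathcal D\ge\sum_{i,j}\psi_{ij}\nu_i\nu_j\langle z_i,z_j\rangle+\sum_{i,j}\psi_{ij}\rho_i\rho_j(X_iX_j-Y_iY_j)+\frac14\sum_{i,j\in I}\psi_{ij}\rho_i\rho_jS_i^2k_{ij}.$$
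We treat the three sums using $\psi_{ij}=2\pi\mathbb E[\mathbb 1_i\mathbb 1_j]$.

- The first equals $2\pi\mathbb E\|\xi\|^2$, where $\xi=\sum_i\nu_iz_i\mathbb 1_i$.
- The second has nonnegative terms by Lemma 12. For $i,j\notin I$, compactness of $[0,3\pi/4]$ gives $X_iX_j-Y_iY_j\ge c$. So this sum is $\gtrsim\mathbb E(\sum_{i\notin I}\rho_i\mathbb 1_i)^2\ge B_0^2/4$.
- In the third, $\psi_{ij}\ge\pi/2$ and $S_i\ge\sin\theta_i/\pi$.

Consequently,
$$\mathcal D\gtrsim\mathbb E\|\xi\|^2+B_0^2+\sum_{i,j\in I}\rho_i\rho_j\sin^2\theta_i\,k_{ij}.\tag{7}$$

**Step 3: recovering the loss.** Let $F=\sum_{i\in I}\nu_i[w_i^\top x]_+$ and $\xi_I=\sum_{i\in I}\nu_iz_i\mathbb 1_i$. Since $h_i\ge0$ on $I$, we have $0\le F\le\xi_I^\top x$ when $x_1<0$.

Integrate by parts in the direction $z_i$ over the half-space $\{w_i^\top x>0\}$. The coordinate $x_1$ is constant in this direction, so
$$\mathbb E[F\,\mathbb 1_i\,z_i^\top x;\,x_1<0]=\mathbb E[\mathbb 1_i\,z_i^\top\xi_I;\,x_1<0]+\frac{\rho_i\sin^2\theta_i}{\sqrt{2\pi}}\,\mathbb E[F(x');\,e_i^\top x'<0],$$
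where $x'$ is standard Gaussian on $w_i^\perp$. By (3), the last expectation equals $\sum_{j\in I}\nu_j\rho_jk_{ij}/(2\sqrt{2\pi})$. Multiply by $\nu_i$ and sum over $I$. Since $\nu\asymp1$, (7) gives
$$\mathbb E[F^2;x_1<0]\le\mathbb E\|\xi_I\|^2+\frac1{4\pi}\sum_{i,j\in I}\nu_i\nu_j\rho_i\rho_j\sin^2\theta_i\,k_{ij}\lesssim\mathcal D.$$
Thus $U\lesssim\mathbb E[F^2;x_1<0]+B_0^2\lesssim\mathcal D$.

Finally, $2\mathbb E\xi=Z/\pi+\sum_i\mu_iz_i$, and $\sum_i\mu_i\|z_i\|\le\sum_i\rho_iX_i\lesssim M\lesssim\sqrt U$. Hence $\|Z\|^2\lesssim\mathcal D$. ∎

### B.3 Proof of Theorem 4

**The term $V$.** The function $\varphi$ is $C^1$, 2-homogeneous, and smooth off $\mathbb R_+v$, because $S$ is smooth and even. Near $v$ it equals $\frac12\|a_\perp\|^2(\pi-\theta)^{-2}$, where $\|\nabla\theta\|\lesssim1$ and $\|\nabla^2\theta\|\lesssim1/\|a_\perp\|$. Its Hessian is therefore bounded, and rotational symmetry makes the bound independent of $d$. Theorem 3 gives
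$$V^+\le V-c\eta Q+C\eta^2\|\nabla\|^2.$$

**The term $A$.** Put $b=[\sum_i[h_i]_+-1]_+$. The gradient $q$ of $A$ is 1-Lipschitz. It is given by $q_i=\min([h_i]_+,s)$, with $s\ge0$ chosen so that $\sum_iq_i=b$. In particular $b^2/2n\le A\le b^2/2$.

Since $\sum_i[-h_i]_+\le M$, (5) gives $\sum_i[h_i]_+-1=-J+O(\sqrt Q)$. Also $\omega_i\ge1/4$ whenever $q_i>0$. Hence
$$\sum_iq_i\,v^\top\nabla_i=-J\sum_iq_i\omega_i+O(b\sqrt Q)\ge\frac{b^2}4-Cb\sqrt Q\ge\frac{J_-^2}{16}-CQ.$$
So $A^+\le A-\eta J_-^2/16+C\eta Q+\eta^2\|\nabla\|^2/2$.

**The term $J_+^2$.** The function $K(\cdot,v)$ is convex, with subgradient $g_i$ at $w_i$. Therefore
$$J^+\le J+2\eta\sum_i\langle g_i,\nabla_i\rangle\le(1-2\eta\Gamma)J+C\eta\sqrt{n\Gamma Q}.$$
For $\Gamma>0$, the right side is a convex combination of $J$ and $\frac C2\sqrt{nQ/\Gamma}$. Convexity of $[\cdot]_+^2$ gives
$$[J^+]_+^2\le(1-2\eta\Gamma)J_+^2+Cn\eta Q,$$
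which also holds for $\Gamma=0$.

Add the three estimates, with $\lambda$ small enough to absorb the positive multiples of $\eta Q$. By (5), $\|\nabla\|^2\lesssim n(Q+J_-^2+\Gamma J_+^2/n)$. So the second-order terms are absorbed when $\eta\le c/n$. ∎

We record three comparisons for later use. Put $D=Q+J_-^2+J_+^2/n$. Then
$$L\lesssim nP,\qquad P\lesssim V+D\lesssim D^{2/3}+D,\qquad P\lesssim\|w\|^2+1/n.\tag{8}$$
The first uses $Q\lesssim(\sum_i\rho_i\theta_i)^2\lesssim nV$ and $J_-\le b+C\sqrt Q$. The second uses $b\le J_-+C\sqrt Q$, Lemma 10(3), and $B=1-H+M\le1+C\sqrt D$. The third uses $J\le1$. Note also that $\sqrt P$ is Lipschitz in $w$, being the Euclidean norm of a vector of Lipschitz functions.

## C Global Convergence: Phase 1

**Lemma 13.** *If $\eta\le c/n$, then $\kappa^+\ge\kappa/2$.*

*Proof.* We claim that $\langle G(a,v),G(a,u)\rangle\le CK(u,v)$ for all $a,u$. Given this, convexity of $K(\cdot,v)$ and (1) yield
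$$\kappa^+\ge\kappa-\eta\sum_{i,j}\langle g_i,G(w_i,w_j)\rangle\ge(1-Cn\eta)\kappa.$$

To prove the claim, take $\|u\|=1$ and put $\gamma=\psi(u,v)$. The case $\gamma\ge\pi/3$ is trivial. Otherwise, by symmetry in $u$ and $v$, assume $\alpha:=\psi(a,v)\le\psi(a,u)$. The triangle inequality for angles gives $\alpha\le(\pi+\gamma)/2\le2\pi/3$.

We have $g:=G(a,v)=\Sigma v$, where $\Sigma=\mathbb E[xx^\top;\bar a^\top x>0,x_1>0]$ has norm $(\alpha+\sin\alpha)/2\pi\le1/2-c$. So $\|g\|^2\le\|\Sigma\|\,\omega(\alpha)$. This gives $\|g\|\lesssim\alpha^2$ and $\langle g,g-v/2\rangle\le-c\alpha^3$.

Finally, $G(a,-v)=g-v/2$ and $\|G(a,u)-G(a,-v)\|\le\|u+v\|\le\gamma$. Hence $\langle g,G(a,u)\rangle\le-c\alpha^3+C\alpha^2\gamma\le C'\gamma^3$. ∎

### Proof of Theorem 5

Put $\beta=1+\sqrt n\|w(0)\|$. By Theorem 4 and (8), $\sqrt L\lesssim\beta$ and $B\lesssim\beta$ at all times.

**Step 1: a lower bound on $\psi_*$.** Suppose $0<\psi_*=\psi_i<\pi/2$. Every nonzero $u$ with $\psi(u,v)\le\psi_i$ satisfies $\langle\bar u,e_i\rangle\le\sin(\psi(u,v)-\psi_i)\le0$. Thus
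$$\langle w_i^+,e_i\rangle=\frac\eta{2\pi}\Big(\psi_i\sin\psi_i-\sum_j\psi_{ij}\langle w_j,e_i\rangle\Big)>0,$$
and so $\psi_*^+>\psi_*$.

Call a step a *return* if $\psi_*\ge\pi/2>\psi_*^+$. At a return, some $h_i\ge0$ decreases. Hence $\kappa\ge\mathbb E[f\mathbb 1_ix_1]>\omega_i\ge1/4$, and in particular $B\ge2\kappa>1/2$. Lemma 13 gives $1/8\le\kappa^+\lesssim\beta(\psi_*^+)^3$. Therefore, at all times,
$$\psi_*\ge\underline\psi:=\min\{\psi_*(0),c\beta^{-1/3}\}.$$

**Step 2: counting stalled steps.** Call a step *stalled* if $\psi_*\le\pi/4$ and $B\le1/4$. At any other step, either $\Gamma\ge\omega(\pi/4)^2$, or $Q\gtrsim M^2\ge B^2\ge J_+^2/16$. At such steps, Theorem 4 and (8) give
$$P-P^+\gtrsim\eta D\gtrsim\eta\min(P,P^{3/2}).\tag{9}$$

Consider a maximal time interval on which $\psi_*\le\pi/4$. There $\psi_{ij}\ge\pi/2$, so $v^\top G(w_i,w_j)\le h_j/4$. The positive quantity $s=-\sum_ih_i\lesssim\beta$ thus obeys
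$$s^+\le(1-n\eta/4)s-\eta\,\omega(\underline\psi).$$
So $s+4\omega(\underline\psi)/n$ contracts by the factor $1-n\eta/4$, and the interval has length $\lesssim\ell/(n\eta)$.

By Step 1, any two such intervals are separated by a return. While $B\le1/2$, one step changes $B$ by $O(n\eta)$. Between a stalled step and the next return there are therefore $\gtrsim1/(n\eta)$ steps with $B>1/4$. It follows that if $N$ of the first $T$ steps are not stalled, then
$$T\lesssim\ell\,\big(N+1/(n\eta)\big).$$

**Step 3: the rate.** By (9), $C(\ell+\sqrt n)/\eta$ non-stalled steps bring $P$ below $c/n$. This happens by a time $T_0\lesssim\sqrt n\,\ell^2/\eta$. From then on $L<1/8$ by (8), so $\|r\|<1$, some $h_i$ is positive, and no step is stalled.

Now (9) gives $P(T)\lesssim(\eta(T-T_0))^{-2}$. Summing (9) and using $L\lesssim nD$ gives the tail bound. By Cauchy–Schwarz on dyadic time blocks, $\sum_t\sqrt{L(w(t))}<\infty$. Since $\|\nabla_i\|\le\sqrt{2L}$, the iterates converge, and the limit has zero loss. ∎

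## D Global Convergence: Phase 2

We prove Theorem 6. In this appendix only, constants may depend on $n,d,\eta$ and the trajectory, and $t$ is large. Let $w^\infty=(a_iv)_i$ be the limit, $I=\{i:a_i>0\}$, and $e=\|w-w^\infty\|$. We may assume $e>0$ at all times.

**Step 1: distance to the limit.** From (1),
$$\langle\nabla,w-w^\infty\rangle=2L+\sum_{i\in I}a_i\,\mathbb E[R\,|x_1|;\mathcal W(w_i,v)].$$
For $i\in I$, Lemma 10(1) gives $\theta_i^3\lesssim L$. So the right side is $O(L)$ by (2), and $|(e^+)^2-e^2|\lesssim L$. Summing from $t$ to infinity and applying Theorem 5,
$$e^2\lesssim P\lesssim t^{-2}.\tag{10}$$

**Step 2: merging.** Let $\hat w$ be obtained by replacing each $w_i$, $i\in I$, with their mean $u$. Hats will denote quantities evaluated at $\hat w$. Put
$$p=\sqrt{P(\hat w)},\qquad\zeta=\max_{i,j\in I}\|z_i-z_j\|.$$
Both are $O(e)$. Conversely, $P\lesssim V+H^2$, $V\lesssim\hat V+\zeta^2$, and $H^2=\hat H^2\lesssim p^2$. With (10), this gives $e\asymp p+\zeta$.

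We have $f-\hat f=\sum_{j\in I}|w_j^\top x|\mathbb 1_{\mathcal W(w_j,u)}$, where all angles are $O(e)$. Also $|R(x)|\lesssim e\|x\|$. By (2) and Cauchy–Schwarz, replacing $\mathbb 1_i$ with $\hat{\mathbb 1}_i$ and then $f$ with $\hat f$ in (1) costs $O(e^2)$ each time. Hence
$$\nabla=\hat\nabla+O(e^2),\qquad L\lesssim\hat L+e^3\lesssim p^2+e^3.\tag{11}$$
The entries of $\hat\nabla$ agree on $I$. So the merged next iterate is $\hat w-\eta\hat\nabla+O(e^2)$, and $\zeta^+=\zeta+O(e^2)$. Since $\hat\Gamma\ge1/16$ and $\sqrt P$ is Lipschitz, Theorem 4 gives
$$p^+\le(p^2-c\hat L)^{1/2}+Ce^2.$$

Let $V_0=\sum_{i\notin I}\varphi(w_i)$. The identity $|I|u_\perp=Z-\sum_{i\notin I}z_i$ and (8) give $p^2\lesssim\hat L+V_0$. Neurons outside $I$ have norm at most $e$, so Lemma 10(3) gives $V_0\lesssim(e\hat L)^{2/3}$. As $\hat L\lesssim e^2$, we conclude that $p^3\lesssim e\hat L$. Therefore
$$p^+\le p-c\,p^2/e+Ce^2,\qquad|\zeta^+-\zeta|\le Ce^2.\tag{12}$$

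**Step 3: the upper bound.** By (10) and (12), $p^+\le p-ctp^2+Ct^{-2}$. We show by induction that $p\le\Lambda t^{-3/2}$ for a large constant $\Lambda$.

- If $p\le\frac12\Lambda t^{-3/2}$, the bound persists because $t^{-2}=o(t^{-3/2})$.
- Otherwise $p^+\le\Lambda t^{-3/2}-(c\Lambda^2/4-C)t^{-2}$. This is at most $\Lambda(t+1)^{-3/2}$ once $c\Lambda^2/4-C\ge3\Lambda/2$.

Now (11) gives $L\lesssim t^{-3}$.

**Step 4: the alternative.** If $p>\zeta$ for all large $t$, then $e\asymp p$. By (12), $p$ then decays exponentially, and so does $L$.

Otherwise $p\le\zeta$ at arbitrarily late times. At such a time $e\asymp\zeta$, and (12) gives $p^+\le(1-c)\zeta\le\zeta-C\zeta^2\le\zeta^+$. So $p\le\zeta$ persists, and $\zeta^+\ge\zeta-C\zeta^2$ from then on. Hence $\zeta\gtrsim1/t$, and Lemma 10(1) gives $L\gtrsim\zeta^3\gtrsim t^{-3}$. ∎

## E Sharp Width Dependence

### E.1 Curvature

For fixed $R$, let $\Psi(u)=\mathbb E[R(x)[u^\top x]_+]$, so that $\nabla_i=\nabla\Psi(w_i)$. Differentiating the half-space integral gives, for $u\ne0$,
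$$\nabla^2\Psi(u)=\frac{\mathbb E[R(x')x'x'^\top]}{\sqrt{2\pi}\,\|u\|},$$
where $x'$ is standard Gaussian on $u^\perp$. Since $f\ge[(v+r)^\top x]_+$, we have $-|r^\top x|\le R\le\sum_j|w_j^\top x|$.

Let $\mathcal B$ be the ball of radius $1/(2n)$ about $v/n$. For $w\in\mathcal B^n$ and $u\in\mathcal B$,
$$-Cn\|r\|\,I\preceq\nabla^2\Psi(u)\preceq Cn\,I.\tag{13}$$
On $\mathcal B^n$, the Hessian of $L$ has the continuous blocks $\mathbb E[\mathbb 1_i\mathbb 1_jxx^\top]+\mathbb 1\{i=j\}\nabla^2\Psi(w_i)$. Thus $\|\nabla^2L\|\lesssim n$ there. At a global minimum in $\mathcal B^n$, every block equals $I/2$.

### E.2 Proof of Theorem 8

Fix a large absolute constant $\tau$, and then a constant $c_0$ that is small in terms of $\tau$. Put $\epsilon=c_0/\log2n$ and $T_1=\lceil\tau/(n\eta)\rceil$. The hypotheses allow us to assume $n\rho_i(0)\le\epsilon$ and $n\eta\le\epsilon^2$. By Theorem 4 and (8), $L\lesssim1$ at all times. Write
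$$y=nP,\qquad\Delta=\max_{i,j}\|w_i-w_j\|.$$

**Step 1: growth, for $t\le T_1$.** Let $\phi=\max_i\varphi(w_i)$. We have $Q\lesssim n^2\phi$, $\|\nabla\varphi\|\lesssim\sqrt\varphi$, and $\nabla\varphi(w_i)\perp g_i$. Hence $\phi^+\le(1+Cn\eta)\phi+C\eta^2$. It follows that $\rho_i\theta_i=O_\tau(\epsilon/n)$ and $\sqrt Q=O_\tau(\epsilon)$. By (5),
$$h_i^+=h_i+\eta\big(H\omega_i+O_\tau(\epsilon)\big),\qquad H(t)=\prod_{s<t}\Big(1-\eta\sum_i\omega_i(s)\Big)+O_\tau(\epsilon).\tag{14}$$
Since $\omega_i\le1/2$, both $H$ and $J$ are at least some $c_\tau>0$.

The convex function $\chi(a)=v^\top a+\|a\|/2$ is nonnegative exactly when $\theta(a,v)\le2\pi/3$. As $\langle g_i,\bar w_i\rangle\ge0$,
$$\chi(w_i^+)\ge\chi(w_i)+\eta\big(J\omega_i-O_\tau(\epsilon)\big).$$
By induction, $\theta_i\le2\pi/3$ and $\omega_i\ge\omega(\pi/3)$ throughout. Then (14) gives $H(T_1)\le\exp(-c\tau)+O_\tau(\epsilon)$ and $h_i(t)\ge c'_\tau\eta t-\epsilon/n$. Consequently
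$$\tfrac12-\omega_i\lesssim\theta_i^3\le C_\tau\min\{1,(\epsilon/(n\eta t))^3\},$$
and so $\eta\sum_{t<T_1}(\frac12-\omega_i)=O_\tau(\epsilon/n)$. Subtracting the equations for $h_i$ and $h_j$ in (14), and noting that $A(T_1)=0$, we obtain
$$\Delta(T_1)\le C_\tau\epsilon/n,\qquad y(T_1)\lesssim\exp(-c\tau)+O_\tau(\epsilon^2).$$
Since $y$ is nonincreasing, $y$, $L$ and $\|r\|$ stay below any prescribed absolute constant after time $T_1$.

**Step 2: balance, for $t\ge T_1$.** Let $\delta=C_1C_\tau\epsilon$, where $C_1\ge1$ is an absolute constant fixed below. Choosing $c_0$ small makes $\delta\log2n$ as small as we wish.

Assume inductively that $\Delta\le\delta/n$ on $[T_1,T]$. On this interval $\|w_i-v/n\|\le(\delta+\|r\|)/n$. So $w,w^+\in\mathcal B^n$, and
$$\theta_i\lesssim\delta+\sqrt L,\qquad\Gamma\gtrsim n,\qquad A=b^2/2n,\qquad nV\asymp M.$$
Theorem 4 and Lemma 10(2),(3) now give
$$y-y^+\gtrsim n\eta L,\qquad M\lesssim y\lesssim M+L\lesssim\min\{\sqrt{\delta L}+L^{3/4},\ n^{1/3}L^{2/3}\}.\tag{15}$$
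Thus $y/L\lesssim\Phi(y):=\min\{\delta/y+y^{-1/3},\sqrt{n/y}\}$ whenever $L>0$. Since $\Phi$ is decreasing,
$$\sum_{t=T_1}^Tn\eta M\lesssim\sum_{t=T_1}^T\Phi(y)(y-y^+)\le\int_0^1\Phi\lesssim1+\delta\log n\lesssim1,$$
where the integral is split at $1/n$.

By (2) and (4), $\|\nabla_i-r/2\|\lesssim\theta_i\|r\|+M$. Hence $\|r^+\|\le(1-n\eta/4)\|r\|+Cn\eta M$, which gives $\sum_{t=T_1}^Tn\eta\|r\|\lesssim1$.

Every neuron is updated by the same map $u\mapsto u-\eta\nabla\Psi(u)$. By (13), this map is $(1+Cn\eta\|r\|)$-Lipschitz on $\mathcal B$. So $\Delta(T+1)\le C_1\Delta(T_1)\le\delta/n$, for an absolute $C_1$ that does not depend on $\tau$ or $\delta$. This closes the induction. In particular, the limit given by Theorem 5 lies in $\mathcal B^n$.

**Step 3: the rate.** By (15), $y^+\le y-c\sqrt n\,\eta\,y^{3/2}$. So $y(t)\lesssim1/(n\eta^2(t-T_1)^2)$. The Hessian bound makes $L$ nonincreasing after $T_1$. For $T>4T_1$, summing (15) over the second half of the run gives
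$$n\eta T\,L(w(T))\lesssim y(\lfloor T/2\rfloor)\lesssim\frac1{n\eta^2T^2},$$
which is the claimed bound. For $T\le4T_1$, the bound follows from $L\lesssim1$ and $n\eta T\lesssim1$. ∎

## F Lower Bound of the Convergence Rate

We prove Theorem 9. Let $E$ be either the whole parameter space or the invariant subspace $\{w_2=\dots=w_n\}$. Its free neurons are $w_1,\dots,w_n$ in the first case and $w_1,w_2$ in the second.

**Step 1: non-degeneracy.** Let $\Omega\subset E$ be the set where $v$ and the free neurons are pairwise linearly independent. Its complement is an algebraic set of codimension at least $d-1\ge2$. So $\Omega$ is open, connected and of full measure.

By (1), the GD map is real analytic on $\Omega$. Its Jacobian determinant is nonzero on $\Omega\cap\mathcal B^n$, since $\eta\|\nabla^2L\|<1$ there. The determinant is therefore nonzero almost everywhere, and preimages of null sets are null.

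It follows that for almost every $w(0)\in E$, the vectors $z_1(t),z_2(t)$ are linearly independent for all $t$. Fix such a $w(0)$ satisfying the hypotheses of Theorem 8.

**Step 2: excluding exponential decay.** Suppose $L$ decays exponentially. By Lemma 10(1), so does $\max_i\theta_i$. For $u\perp v$, let $s(t)=(u^\top z_i(t))_i\in\mathbb R^n$. Formula (1) gives
$$s(t+1)=\big(I-\tfrac\eta2\mathbf 1\mathbf 1^\top+E_t\big)s(t),$$
where $E_t$ does not depend on $u$ and $\|E_t\|=O_n(\max_i\theta_i)$.

Choose $t_0$ with $\sum_{t\ge t_0}\|E_t\|\le1/4$. By Step 1 we can choose $u$ so that $s(t_0)\ne0$ and $\mathbf 1^\top s(t_0)=0$. The matrix $I-\frac\eta2\mathbf 1\mathbf 1^\top$ has norm one and fixes $s(t_0)$. Hence, for all $t\ge t_0$,
$$\|s(t)-s(t_0)\|\le(\exp(1/4)-1)\|s(t_0)\|.$$
This contradicts $z_i(t)\to0$. By Theorem 6, $L=\Theta(t^{-3})$ with constants depending on the trajectory.

**Step 3: the constant.** Let $\bar\nabla=\frac1n\sum_i\nabla_i$. By (2) and Cauchy–Schwarz, $\|\nabla_i-\nabla\Psi(v)\|^2\le2L\theta_i$. Therefore
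$$\|\nabla\|^2\le n\|\bar\nabla\|^2+2L\sum_i\theta_i.\tag{16}$$

Since $\rho_i\asymp1/n$, Lemma 10(4) gives $\sum_i\theta_i\lesssim\Lambda L^{1/3}$ with $\Lambda=n$. On the subspace we have $(n-1)z_2=Z-z_1$, so Lemma 10(1) gives, for large $t$,
$$\sum_i\theta_i\lesssim\theta_1+n\|Z\|\lesssim n^{2/3}L^{1/3}+n\sqrt L\lesssim n^{2/3}L^{1/3}.$$
There we may take $\Lambda=n^{2/3}$.

The Hessian is continuous, and all its blocks equal $I/2$ at the limit. With (16), this gives
$$\bar\nabla^+=(1-n\eta/2)\bar\nabla+o(\|\nabla\|)=(1-n\eta/2)\bar\nabla+o(\|\bar\nabla\|+t^{-2}).$$
Hence $\|\bar\nabla\|=o(t^{-2})=o(L^{2/3})$. For large $t$, (16) then gives $\|\nabla\|^2\le C\Lambda L^{4/3}$ with $C$ absolute. By smoothness on $\mathcal B^n$,
$$L^+\ge L-2\eta\|\nabla\|^2\ge L-C\eta\Lambda L^{4/3}.$$
So $L^{-1/3}$ eventually grows by at most $C\eta\Lambda$ per step, and $\liminf_T(\eta T)^3L(w(T))\ge c\Lambda^{-3}$. The choices $\Lambda=n$ and $\Lambda=n^{2/3}$ give the two claims. ∎
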